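# The Price of Nonlinearity in Aggregation: Matching Upper and Lower Bounds for Lipschitz Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

The best of $M$ affine estimators of a Gaussian mean can be matched, on the same data and with leading constant one, at an additive price of order $\sigma^2\log M$. We show that this fails for nonlinear estimators, even for least squares with a convex penalty, and we find the correct rate. For $M$ estimators that are 1-Lipschitz and whose Jacobians vary by at most $s$ in squared Frobenius norm, the minimax price is of order $\sigma^2(\log M+\sqrt{s\log M})$.

The upper bound is attained by a quadratic program with no tuning parameter. The lower bound, which is the main result, holds for every procedure. It comes from a rank-one matrix model just below its spectral phase transition, where two statistically close priors have Bayes estimators that are nearly Lipschitz and far apart. The construction also shows that matching the better of two Lasso fits on one design can cost $\sigma^2n^{1/8}$. Finally, no rule that selects between two Lipschitz estimators satisfies the square-root regret bound known for linear smoothers.

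## 1 Introduction

Aggregation is a basic tool of statistical learning. One observes $y=\mu+\sigma\xi$ with $\xi\sim N(0,I_n)$, computes candidate estimates $f_1(y),\dots,f_M(y)$, and seeks a single estimate whose risk is close to that of the best candidate. For fixed candidate vectors, the unavoidable excess risk, called the price of aggregation, is of order $\sigma^2\log M$ [18, 24].

In practice the candidates are fitted on the data that are used to combine them. Bellec [4, Section 1] asked two questions about this situation. Does the dependence increase the price? Does the price grow with the complexity of the candidates, for instance with their variance? He proved that both answers are negative for affine candidates. This leaves out the Lasso, nuclear norm shrinkage, total variation denoising and most other convex regularizers. They are nonlinear, but they are 1-Lipschitz in $y$, and a Lipschitz bound is the only condition that the affine theory places on the candidates. It is therefore natural to ask whether the Lipschitz property alone gives the price $\sigma^2\log M$.

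**Related literature on same-sample aggregation.** One line of work treats linear and affine candidates. Kneip [13] showed that Mallows' $C_p$ selects among ordered linear smoothers with regret $O(\sigma\sqrt{R^*}+\sigma^2)$, where $R^*$ is the oracle risk. Inequalities with leading constant one were obtained by exponential weighting [15, 10] and by $Q$-aggregation [8, 4], a method introduced in [22, 9]. Bellec and Yang [5] proved that a whole family of Tikhonov regularizers can be matched at price $O(\sigma^2)$.

A second line allows nonlinear candidates. Baraud, Giraud and Huet [3] select among arbitrary estimators, with a leading constant above one and a remainder that involves approximating linear spaces. Randomized risk estimates [19, 16] also apply to general estimators, but evaluate them at an inflated noise level. The closest result is due to Bellec and Zhang [6], who bound the regret of selecting among Lipschitz estimators by Stein's unbiased risk estimate (SURE). Their remainder is polynomial in $M$ and grows with the Jacobians of the candidates. They show that SURE really does incur a growing remainder, which leaves open whether another procedure could avoid it.

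**Our contribution.** We answer both of Bellec's questions affirmatively for Lipschitz candidates, and we determine the price up to absolute constants. With $s$ measuring the variation of the Jacobians, the price is $\sigma^2(\log M+\sqrt{s\log M})$. The affine theorem is the case $s=0$.

The hard instances are convex-penalized least squares estimators. They show that the price can be polynomial in the dimension already for $M=2$, and can be as large as the variance of the candidates. We also prove that neither the cost-free tuning of [5] nor the selection bound of [13] extends to nonlinear estimators, whatever procedure is used.

## 2 Preliminaries

Throughout, $c$ and $C$ are positive absolute constants, and $\asymp$ means equality up to such constants.

### 2.1 The Price of Aggregation

The noise level $\sigma$ is known. The risk of an estimator is $R(\hat\mu,\mu)=\mathbb E\|\hat\mu-\mu\|^2$. For maps $f_1,\dots,f_M:\mathbb R^n\to\mathbb R^n$, define
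$$
\operatorname{Price}(f_1,\dots,f_M)=\inf_{\hat\mu}\ \sup_{\mu\in\mathbb R^n}\Big\{R(\hat\mu,\mu)-\min_{j}R(f_j,\mu)\Big\}.
$$
The infimum runs over all estimators, including randomized ones. They may use full knowledge of the maps $f_j$, and they need not be combinations of the candidates.

### 2.2 Lipschitz Estimators and Their Nonlinearity

**Assumption 1.** Each $f_j$ is 1-Lipschitz.

The Jacobian $\nabla f_j$ and its trace $\operatorname{div}f_j$ then exist almost everywhere. The main examples are the *proximal maps*
$$
\operatorname{prox}_g(y)=\arg\min_w\big\{\tfrac12\|y-w\|^2+g(w)\big\},
$$
where $g$ is closed, proper and convex. The Lasso fit is a map of this kind for every design.

**Assumption 2.** For each $j$ and almost all $y,y'$, we have $\|\nabla f_j(y)-\nabla f_j(y')\|_F^2\le s$.

The value $s=0$ corresponds to affine maps, and Assumption 1 implies Assumption 2 with $s=4n$. The upper bound needs only the local quantity
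$$
s(\mu)=\mathbb E\max_j\|\nabla f_j(y)-\mathbb E\nabla f_j(y)\|_F^2,
$$
which is at most $s$ by Jensen's inequality. We write $\mathcal P(M,s)$ for the supremum of the price over all dimensions and all families of $M$ maps that satisfy Assumptions 1 and 2.

### 2.3 The Optimal Price for Affine Estimators

The following known result is our benchmark.

**Theorem 1** (Bellec [4, Theorem 2.1]). *If $f_1,\dots,f_M$ are affine and 1-Lipschitz, there is an estimator with*
$$
R(\hat\mu,\mu)\le\mathbb E\min_j\|f_j(y)-\mu\|^2+60\,\sigma^2\log M\qquad\text{for all }\mu .
$$

The remainder depends neither on the dimension nor on the variances of the candidates.

## 3 Method

We first control the error made when two candidates are compared through SURE, and then state the aggregation rule. Replacing $f$ by $f(\sigma\,\cdot)/\sigma$ preserves both assumptions, so the propositions and proofs take $\sigma=1$.

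### 3.1 A Comparison Estimate for Two Candidates

For a Lipschitz map $D$, set
$$
T(D)=2\big(\langle\xi,D(y)\rangle-\operatorname{div}D(y)\big)-\tfrac12\|D(y)\|^2 .
$$
When $D=f_j-f_k$, the first term is the error of SURE in estimating the difference of the two losses. For affine $D$ it is a Gaussian chaos of order two, and [4] controls it with a tail bound for quadratic forms. In its place we use a change of variables in Gaussian space, a device that goes back to Ramer [21].

**Proposition 1.** *Let $D$ be 2-Lipschitz and put $B=\|\nabla D(y)-\mathbb E\nabla D(y)\|_F^2$. For $0<t\le 1/18$,*
$$
\mathbb E\exp\Big\{\frac t4\big(T(D)-4tB\big)\Big\}\le 2 .
$$

Only the fluctuation of the Jacobian appears. Its mean is absorbed by the negative term in $T(D)$.

### 3.2 The Aggregation Rule

The rule is the $Q$-aggregation criterion of [4], with divergences in place of traces. For $\theta$ in the probability simplex, write $f_\theta=\sum_j\theta_jf_j(y)$.

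> **Algorithm 1.**
> 1. Compute $f_j(y)$ and $\operatorname{div}f_j(y)$ for each $j$.
> 2. Let $\hat\theta$ minimize over the simplex
> $$H(\theta)=\tfrac12\|y-f_\theta\|^2+\sum_j\theta_j\Big(\tfrac12\|y-f_j(y)\|^2+2\sigma^2\operatorname{div}f_j(y)\Big).$$
> 3. Return $\hat\mu=f_{\hat\theta}$.

Step 2 is a convex quadratic program and does not use $s$. The next inequality is [4, Proposition 3.2] in the affine case, and its proof carries over.

**Proposition 2.** *Almost surely, $\ \|\hat\mu-\mu\|^2\le\min_k\|f_k(y)-\mu\|^2+\max_{j,k}T(f_j-f_k)$.*

### 3.3 Comparison with Selection by SURE

Bellec and Zhang [6] select the candidate with the smallest SURE. They bound the excess *root* loss by a quantity of order $\sigma\{(s^*M)^{1/4}+M^{1/2}\}$, where $s^*$ bounds the expected trace of the squared Jacobian of a difference of candidates. The parameters $s^*$ and $s(\mu)$ are of the same kind, although $s(\mu)$ is centered and has the maximum inside the expectation. Algorithm 1 gives leading constant one for the squared loss, with logarithmic dependence on $M$.

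| Candidates | Excess squared loss, up to constants | Lower bound for all procedures |
|---|---|---|
| Fixed vectors [24, 9] | $\sigma^2\log M$ | matching |
| Affine [4] | $\sigma^2\log M$ | matching |
| Lipschitz (Theorem 2) | $\sigma^2(\log M+\sqrt{s\log M})$ | matching |

## 4 Theory

**Theorem 2.** *Let $M\ge2$.*

*(i) Under Assumption 1, Algorithm 1 satisfies, for every $\mu$,*
$$
R(\hat\mu,\mu)\le\mathbb E\min_j\|f_j(y)-\mu\|^2+\sigma^2\Big(216\log M+28\sqrt{s(\mu)\log M}\Big).
$$

*(ii) For every $s\ge0$ there are a dimension $n$ and $M$ proximal maps on $\mathbb R^n$ that satisfy Assumptions 1 and 2 and have price at least $c\,\sigma^2(\log M+\sqrt{s\log M})$.*

*Consequently,*
$$
\mathcal P(M,s)\asymp\sigma^2\big(\log M+\sqrt{s\log M}\big).
$$

**Remark 1.** Part (i) competes with the best realized loss, and part (ii) holds against the best risk, which is the easier benchmark. The rate is therefore the same for both.

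**Remark 2.** The Jacobian of a Lasso fit is almost everywhere a projection whose rank is at most the size $\hat k$ of the active set [23]. For any $M$ Lasso fits, possibly on different designs, part (i) therefore applies with $s(\mu)\le4\,\mathbb E\max_j\hat k_j$.

The construction also rules out bounds in terms of other natural parameters.

**Corollary 1.** *Let $M\ge2$. Each statement below holds for some family of $M$ proximal maps.*

*(a) For any $n\ge\log_2M$, the maps act on $\mathbb R^n$ and the price is at least $c\,\sigma^2n^{1/8}(\log M)^{7/8}$.*

*(b) For any $v\ge0$, every candidate has variance at most $\sigma^2v$ at every $\mu$, and the price is at least $c\,\sigma^2v$.*

*(c) For any $\varepsilon\in(0,1]$, every estimator satisfies*
$$
\sup_\mu\Big\{R(\hat\mu,\mu)-(1+\varepsilon)\min_jR(f_j,\mu)\Big\}\ge c\,\sigma^2\varepsilon^{-1/3}\log M .
$$

The next theorem contrasts with the $O(\sigma^2)$ price of tuning ridge regression [5]. Write $L_\lambda(y)=X\hat\beta$, where $\hat\beta$ minimizes $\frac12\|y-X\beta\|^2+\lambda\|\beta\|_1$.

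**Theorem 3.** *For every $n\ge C$ there are a design $X$ with $n$ rows and two values $\lambda_0,\lambda_1>0$ such that $\operatorname{Price}(L_{\lambda_0},L_{\lambda_1})\ge c\,\sigma^2n^{1/8}$.*

The design is built from a covering net and has a very large number of columns.

Finally, consider procedures that must return one of the candidates. For two affine 1-Lipschitz candidates, $C_p$ has regret $O(\sigma\sqrt{R^*}+\sigma^2)$ [4, Proposition 3.1]. No rule achieves this for Lipschitz candidates.

**Theorem 4.** *For every $r\ge C$ there are two 1-Lipschitz estimators, and a set of means on which both have risk at most $\sigma^2r$, with the following property. Every data-driven choice between the two has excess risk at least $c\,\sigma^2r^{4/7}$ at some mean in the set.*

All the lower bounds follow from one construction. Let $\mathbb S_d$ be the Euclidean space of symmetric $d\times d$ matrices with the Frobenius norm. For a prior $\pi_j$ on the mean, write $\mathbb E_j$ for the joint expectation, $p_j$ for the marginal density of the observation, and $m_j$ for the posterior mean.

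**Proposition 3.** *There are absolute constants $d_0,c_0,C_0$ such that the following holds. Let $d\ge d_0$, $1\le\kappa\le d^{1/4}$ and $G=d^{1/4}\kappa^{-1/2}$. Then there are priors $\pi_0,\pi_1$ on $\{\mu\in\mathbb S_d:\|\mu\|^2\le d/2\}$ and proximal maps $f_0,f_1$ on $\mathbb S_d$ such that:*

*(a) $f_j$ is $\kappa^{-2}$-Lipschitz, $\|f_j\|^2\le C_0G$ everywhere, and $\|\nabla f_j\|_F\le2C_0G$ almost everywhere;*

*(b) $\mathbb E_j\|f_j-m_j\|^2\le d^{-10}$;*

*(c) $\Gamma:=\int\min(p_0,p_1)\,\|m_0-m_1\|^2\ge c_0G$.*

**Proof sketch of Theorem 2.** Part (i) follows from Propositions 1 and 2 and a union bound.

For part (ii), take $\kappa=1$ and observe $Y=\frac12xx^\top+Z$, where $Z$ is standard Gaussian in $\mathbb S_d$. We choose the prior so that the posterior of $x$ is essentially $N(0,(zI-Y)^{-1})$, with $z$ a constant distance beyond the edge of the spectrum. The Bayes estimator is then half the resolvent, which is Lipschitz on typical data. Its squared Jacobian norm is of order $d^{1/2}$.

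Now move $z$ by a small constant. The Bayes estimator moves by order $d^{1/4}$ in squared norm. The law of $Y$ hardly changes, because the score in $z$ is essentially the centered trace of the resolvent, which has bounded variance. No procedure can tell which of the two estimators is the right one, and this costs $d^{1/4}\asymp\sqrt s$. Independent copies give the dependence on $M$. Complete proofs are in Appendices A–C.

## 5 Conclusion

The Lipschitz property does not by itself make same-sample aggregation cheap. The price is $\sigma^2(\log M+\sqrt{s\log M})$, and the second term is unavoidable even for convex-penalized least squares.

The characterization is sharp in $M$ and $s$ when the dimension is unrestricted. It does not determine the worst case in a prescribed dimension. For two 1-Lipschitz candidates on $\mathbb R^n$, we prove that the worst-case price lies between $c\sigma^2n^{1/8}$ and $C\sigma^2n^{1/2}$, and the exact exponent remains open. We also do not claim that the exponents in Corollary 1(c) and Theorems 3 and 4 are optimal. The upper bound assumes Gaussian noise of known level.

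## Appendix A. Proof of the Upper Bound

**Proof of Proposition 1.** Write $\delta=\langle\xi,D\rangle-\operatorname{div}D$. Since $2t<1$, the map $\xi\mapsto\xi-tD(\mu+\xi)$ is a bi-Lipschitz bijection of $\mathbb R^n$. The change of variables formula gives
$$
\mathbb E\Big[\det(I-t\nabla D)\exp\big\{t\langle\xi,D\rangle-\tfrac{t^2}2\|D\|^2\big\}\Big]=1 .
$$
If $\|A\|_{\rm op}\le1/2$, then $|\operatorname{tr}A^k|\le2^{2-k}\|A\|_F^2$ for $k\ge2$. Hence
$$
\log\det(I-A)=-\sum_{k\ge1}\frac{\operatorname{tr}A^k}{k}\ge-\operatorname{tr}A-\|A\|_F^2 .
$$
It follows that
$$
\mathbb Ee^{U}\le1,\qquad U=t\delta-\tfrac{t^2}2\|D\|^2-t^2\|\nabla D\|_F^2 .
$$

Stein's identity and Bessel's inequality give $\|\mathbb E\nabla D\|_F^2=\|\mathbb E[D\xi^\top]\|_F^2\le\mathbb E\|D\|^2$. Let $W=(\mathbb E\|D\|-\|D\|)_+$. The function $\|D\|$ is 2-Lipschitz, so $\operatorname{Var}\|D\|\le4$ and $\mathbb P(W>u)\le e^{-u^2/8}$. Thus $\mathbb E\|D\|^2\le2\|D\|^2+2W^2+4$, and
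$$
\|\nabla D\|_F^2\le2B+4\|D\|^2+4W^2+8 .
$$
Since $9t/2\le1/4$, we obtain
$$
\tfrac t2\big(T(D)-4tB\big)=t\delta-\tfrac t4\|D\|^2-2t^2B\le U+4t^2W^2+8t^2 .
$$
By the Cauchy–Schwarz inequality, the expectation in the proposition is at most
$$
e^{4t^2}\big(\mathbb Ee^{4t^2W^2}\big)^{1/2}\le e^{4t^2}(1-32t^2)^{-1/2}\le2 .\qquad\square
$$

**Proof of Proposition 2.** The function $H$ is $\frac12\|f_\theta\|^2$ plus an affine function of $\theta$. First-order optimality therefore gives $H(e_k)\ge H(\hat\theta)+\frac12\|f_k-\hat\mu\|^2$ at each vertex $e_k$. Apply the identity
$$
\sum_j\hat\theta_j\|f_j-w\|^2=\|\hat\mu-w\|^2+\sum_j\hat\theta_j\|f_j-\hat\mu\|^2
$$
with $w=y$ and with $w=f_k$. This yields
$$
\|y-f_k\|^2+2\operatorname{div}f_k\ge\|y-\hat\mu\|^2+\sum_j\hat\theta_j\big(2\operatorname{div}f_j+\tfrac12\|f_j-f_k\|^2\big).
$$
Substituting $y=\mu+\xi$ gives $\|\hat\mu-\mu\|^2-\|f_k-\mu\|^2\le\sum_j\hat\theta_jT(f_j-f_k)$. $\square$

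**Proof of Theorem 2(i).** For $D=f_j-f_k$ we have $B\le4\max_i\|\nabla f_i-\mathbb E\nabla f_i\|_F^2$. Sum Proposition 1 over all pairs and apply Jensen's inequality:
$$
\mathbb E\max_{j,k}T(f_j-f_k)\le16\,t\,s(\mu)+\frac4t\log(2M^2)\le16\,t\,s(\mu)+\frac{12}t\log M .
$$
Take $t=\min\{1/18,\sqrt{3\log M/(4s(\mu))}\}$ and use Proposition 2. $\square$

## Appendix B. Proof of Proposition 3

In this appendix $d$ exceeds a large absolute constant. A quantity is *negligible* if it is $O(d^{-q})$ for every fixed $q$, uniformly in the other parameters. Put $b=\sqrt{2d}$, and note that $G\ge d^{1/8}$.

We work with a spiked matrix model just below the spectral transition of Baik, Ben Arous and Péché [1]. Below that transition, likelihood ratios are known to behave like log-determinants [20, 2]. Our prior is chosen so that this form can be read off directly.

### B.1 Spectral Estimates

A standard Gaussian element $Z$ of $\mathbb S_d$ is a GOE matrix, with diagonal variance $1$ and off-diagonal variance $1/2$. Let $N_A(t)$ count the eigenvalues of $A$ that are at most $t$. Let $N(t)$ be $d$ times the distribution function of the semicircle law on $[-b,b]$.

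We use the rigidity theorem of Erdős, Yau and Yin [11, Theorem 2.2] in the following form. For each fixed $\epsilon>0$, outside an event of negligible probability,
$$
\lambda_{\max}(Z)\le b+d^{-1/6+\epsilon}\qquad\text{and}\qquad\sup_t|N_Z(t)-N(t)|\le d^{\epsilon}.\tag{1}
$$
Their normalization has $\sqrt{2(d+1)}$ in place of $b$, which moves the edge by $O(d^{-1/2})$ and $N$ by $O(1)$. We take $\epsilon=1/10$.

We also use the Laurent–Massart inequalities [14, Lemma 1]. For $\zeta\sim N(0,I_d)$ and $Q\succeq0$, each of the bounds
$$
\zeta^\top Q\zeta\le\operatorname{tr}Q+2\sqrt{t\operatorname{tr}Q^2}+2t\|Q\|_{\rm op},\qquad\|\zeta\|^2\ge d-2\sqrt{dt}\tag{2}
$$
fails with probability at most $e^{-t}$. We take $t=\log^2d$.

**Lemma 1.** *Let $u\in[b+\kappa,b+3\kappa]$. Suppose that $A\in\mathbb S_d$ satisfies $\lambda_{\max}(A)\le u-\kappa/2$ and $\sup_t|N_A(t)-N(t)|\le2d^{1/10}$. Put $Q=(uI-A)^{-1}$ and $\Delta=\sqrt{u^2-b^2}$. Then*
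$$
\Delta\asymp\kappa G,\qquad|\operatorname{tr}Q-(u-\Delta)|\le\Delta/4,\qquad\operatorname{tr}Q^k\asymp G\kappa^{2-k}\quad(k=2,3,4),
$$
*and $\mathbb P(\zeta^\top Q\zeta>b-\Delta/2)$ is negligible.*

*Proof.* First, $\Delta^2=(u-b)(u+b)\asymp\kappa\sqrt d=\kappa^2G^2$. Let $r_k=\int(u-t)^{-k}\,dN(t)$. The Stieltjes transform of the semicircle law and its derivatives give
$$
r_1=u-\Delta,\qquad r_2=u/\Delta-1,\qquad r_3=d/\Delta^3,\qquad r_4=du/\Delta^5 .
$$
Hence $r_k\asymp G\kappa^{2-k}$ for $k=2,3,4$.

The measures $dN_A$ and $dN$ have equal mass and are supported in $(-\infty,u-\kappa/2]$. On this half-line, $(u-t)^{-k}$ has total variation $(2/\kappa)^k$. Integration by parts gives
$$
|\operatorname{tr}Q^k-r_k|\le2(2/\kappa)^kd^{1/10}=o(G\kappa^{2-k}),\qquad k=1,\dots,4,
$$
which proves the trace estimates.

Finally, $\operatorname{tr}Q\le b+3\kappa-3\Delta/4$, and $3\kappa=o(\Delta)$. The deviation term in (2) is $O(\sqrt G\log d+\log^2d)=o(\Delta)$. $\square$

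Define the set of typical observations
$$
\mathcal T=\Big\{Y\in\mathbb S_d:\ \lambda_{\max}(Y)\le b+\kappa,\ \ \sup_t|N_Y(t)-N(t)|\le2d^{1/10}\Big\}.
$$
From now on $z\in[b+2\kappa,b+3\kappa]$ and $Q_z=(zI-Y)^{-1}$. Lemma 1 applies to $Q_z$ whenever $Y\in\mathcal T$.

### B.2 The Priors

Let $x\in\mathbb R^d$ have density proportional to
$$
\exp\big(\|x\|^4/8-z\|x\|^2/2\big)\,\mathbf 1\{\|x\|^2\le b\},
$$
and let $\pi_z$ be the law of $\mu=xx^\top/2$. Then $\|\mu\|^2=\|x\|^4/4\le d/2$.

We observe $Y=\mu+Z$. With $\gamma$ the standard Gaussian density on $\mathbb S_d$, the likelihood is $\gamma(Y)\exp(x^\top Yx/2-\|x\|^4/8)$. The quartic terms cancel, so the joint density of $(x,Y)$ is proportional to
$$
\gamma(Y)\exp\big(-x^\top(zI-Y)x/2\big)\,\mathbf 1\{\|x\|^2\le b\}.\tag{3}
$$
Write $\mathbb P_z$, $\mathbb E_z$, $p_z$ and $m_z$ for the corresponding law, expectation, marginal density and posterior mean of $\mu$.

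**Lemma 2.** *Both $\mathbb P_z(Y\notin\mathcal T)$ and $\sup_{Y\in\mathcal T}\|m_z(Y)-Q_z/2\|$ are negligible.*

*Proof.* Work on the event (1). A rank-one perturbation changes the counting function by at most one, so $Y$ satisfies the second condition in $\mathcal T$.

For the first condition, apply Lemma 1 to $A=Z$ and $u=b+\kappa$. The direction of $x$ is uniform and independent of $Z$, so we may write it as $\zeta/\|\zeta\|$. By Lemma 1 and (2), outside an event of negligible probability,
$$
\tfrac12x^\top(uI-Z)^{-1}x\le\frac{b\,(b-\Delta/2)}{2d-4\sqrt d\log d}<1 .
$$
The last step uses $b^2=2d$ and $\Delta\ge cd^{1/4}$. Hence $uI-Y=(uI-Z)-xx^\top/2$ is positive definite, and $Y\in\mathcal T$.

Now fix $Y\in\mathcal T$. By (3), the posterior of $x$ is $N(0,Q_z)$ conditioned on $\|x\|^2\le b$. By Lemma 1, the conditioning removes negligible probability. Also $\mathbb E\|x\|^4\le3(\operatorname{tr}Q_z)^2\le3b^2$ under $N(0,Q_z)$. By the Cauchy–Schwarz inequality, $\mathbb E_z[xx^\top\mid Y]-Q_z$ is negligible. $\square$

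### B.3 The Estimators

Define
$$
\psi(t)=\begin{cases}-1/(2t),&t\le-\kappa,\\ (t+2\kappa)/(2\kappa^2),&t>-\kappa.\end{cases}
$$
This function is positive and $C^1$, and $0<\psi'\le\min\{1/(2\kappa^2),\,2\psi^2\}$. In particular $1/\psi$ is 2-Lipschitz. The divided differences of $\psi$ therefore satisfy
$$
0\le\psi[t,t']\le\min\big\{1/(2\kappa^2),\ 2\psi(t)\psi(t')\big\},
$$
where $\psi[t,t]=\psi'(t)$.

Let $\Psi'=\psi$ and $\Phi(A)=\operatorname{tr}\Psi(A)$, so that $\nabla\Phi(A)=\psi(A)$. By the Daleckii–Krein formula [7, Theorem V.3.3], $\Phi$ is $C^2$. If $A$ has eigenvalues $a_i$, then the Hessian has eigenvalues $\psi[a_i,a_j]$ for $i\le j$. Thus
$$
0\preceq\nabla^2\Phi(A)\preceq\frac{I}{2\kappa^2},\qquad\|\nabla^2\Phi(A)\|_F\le2\|\psi(A)\|^2 .\tag{4}
$$
To bound the Jacobian everywhere, we truncate this map while keeping it proximal.

**Lemma 3.** *For each $\rho>0$ there is a proximal map $F$ on $\mathbb S_d$ that is $\kappa^{-2}$-Lipschitz and satisfies:*

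- *$\|F\|\le\rho$ everywhere;*
- *$\|\nabla F\|_F\le2\rho^2$ almost everywhere;*
- *$F(A)=\psi(A)$ whenever $\|\psi(A)\|\le\rho$.*

*Proof.* Let $\tilde\Phi(A)=\min_{A'}\{\Phi(A')+\rho\|A-A'\|\}$, which is convex. The minimum is attained because $\Phi$ decreases at most logarithmically. Any minimizer $A'$ has $\|\psi(A')\|\le\rho$, and $A'=A$ is a minimizer when $\|\psi(A)\|\le\rho$.

For every $E\in\mathbb S_d$,
$$
\tilde\Phi(A+E)-\tilde\Phi(A)\le\Phi(A'+E)-\Phi(A').\tag{5}
$$
A convex function that is touched from above by a differentiable function is differentiable at the point of contact. Hence $F(A):=\nabla\tilde\Phi(A)$ exists and equals $\psi(A')$.

By (4) and (5), $\tilde\Phi$ has a quadratic upper bound of curvature $1/(2\kappa^2)$ at every point. Its gradient is therefore Lipschitz with that constant. Wherever $F$ is differentiable, (5) gives $0\preceq\nabla F(A)\preceq\nabla^2\Phi(A')$, so $\|\nabla F(A)\|_F\le2\rho^2$ by (4). Finally, a 1-Lipschitz gradient of a convex function is a proximal map, by Moreau's theorem [17]. $\square$

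Choose $C_0$ so that $\operatorname{tr}Q_z^2\le C_0G$ on $\mathcal T$. Put $\rho^2=C_0G$ and
$$
f_z(Y)=F(Y-zI).
$$
If $F=\operatorname{prox}_{g_0}$, then $f_z$ is the proximal map of $g_0+z\operatorname{tr}$. Lemma 3 gives property (a).

On $\mathcal T$ we have $Y-zI\preceq-\kappa I$, so
$$
f_z(Y)=Q_z/2,\qquad\|f_z(Y)\|\le\rho/2\qquad(Y\in\mathcal T).\tag{6}
$$
Both $f_z$ and $m_z$ are bounded by $C\sqrt d$ everywhere. Lemma 2 therefore gives property (b).

### B.4 Nearby Priors Are Hard to Distinguish

The Poincaré inequality bounds the variance of the resolvent trace only by a multiple of $\operatorname{tr}Q_z^4\asymp G/\kappa^2$. We need to remove the factor $G$. We do so with a loop equation, a method due to Johansson [12].

**Lemma 4.** $\ \mathbb E_z|\partial_z\log p_z(Y)|\le C/\kappa$.

*Proof.* Differentiating (3) and its normalizing constant gives
$$
\partial_z\log p_z=-(\operatorname{tr}m_z-\mathbb E_z\operatorname{tr}m_z).
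$$
It suffices to show that $\operatorname{Var}_z(\operatorname{tr}m_z)\le C/\kappa^2$. Put
$$
\Delta=\sqrt{z^2-b^2},\qquad S(Y)=2\psi(Y-zI),\qquad h(Y)=\operatorname{tr}S(Y)-(z-\Delta).
$$
The vector field $V=hS$ is $C^1$, and $V$ and its derivative have polynomial growth. Apply Stein's identity conditionally on $\mu$, and then replace $\mu$ by its posterior mean:
$$
\mathbb E_z\big[\langle Y-m_z(Y),V(Y)\rangle-\operatorname{div}V(Y)\big]=0.\tag{7}
$$
The integrand is bounded by $d^C(1+\|Z\|)^3$, so the complement of $\mathcal T$ contributes a negligible amount.

On $\mathcal T$, write $Q=Q_z$ and $\tau=\operatorname{tr}Q$. There $S=Q$, and the derivative of $S$ is $E\mapsto QEQ$. Hence
$$
\operatorname{div}S=\tfrac12(\tau^2+\operatorname{tr}Q^2),\qquad\nabla h=Q^2,\qquad\langle Y,Q\rangle=z\tau-d .
$$
By Lemma 2, $\langle m_z,Q\rangle=\frac12\operatorname{tr}Q^2$ up to a negligible error. Since $\tau=z-\Delta+h$ and $\Delta^2=z^2-2d$,
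$$
z\tau-d-\tau^2/2=h(\Delta-h/2).
$$
Thus (7) says that
$$
\mathbb E_z\Big[\mathbf 1_{\mathcal T}\big\{h^2(\Delta-h/2)-h\operatorname{tr}Q^2-\operatorname{tr}Q^3\big\}\Big]
$$
is negligible.

On $\mathcal T$, Lemma 1 gives $\Delta-h/2\ge c\kappa G$, $\operatorname{tr}Q^2\le CG$ and $\operatorname{tr}Q^3\le CG/\kappa$. Multiplying by $\kappa/G$, we get
$$
\mathbb E_z\big[\mathbf 1_{\mathcal T}(\kappa h)^2\big]\le C\,\mathbb E_z\big[\mathbf 1_{\mathcal T}|\kappa h|\big]+C .
$$
By the Cauchy–Schwarz inequality, $\mathbb E_z[\mathbf 1_{\mathcal T}h^2]\le C/\kappa^2$.

Finally, $2\operatorname{tr}m_z-(z-\Delta)$ differs negligibly from $h$ on $\mathcal T$ and is $O(\sqrt d)$ everywhere. Its second moment is therefore at most $C/\kappa^2$, which bounds the variance. $\square$

**Completion of the proof.** Put $z_0=b+2\kappa$ and $z_1=z_0+a\kappa$, where $a\in(0,1]$ is an absolute constant. From now on the index $j$ stands for $z_j$.

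By Lemma 4, $\int|p_0-p_1|\le Ca$. Choose $a$ so that this is at most $1$. Then $\int\min(p_0,p_1)\ge1/2$, and Lemma 2 gives $\int_{\mathcal T}\min(p_0,p_1)\ge1/4$.

On $\mathcal T$, the resolvent identity and Lemma 1 give
$$
\|Q_{z_0}-Q_{z_1}\|^2=a^2\kappa^2\operatorname{tr}\big(Q_{z_0}^2Q_{z_1}^2\big)\ge a^2\kappa^2\operatorname{tr}Q_{z_1}^4\ge cG .
$$
By Lemma 2, $\|m_0-m_1\|^2\ge cG$ on $\mathcal T$ as well. This proves (c). $\square$

## Appendix C. Proofs of the Lower Bounds

Take any two priors, any two candidates $f_0,f_1$, and any estimator $\hat\mu$, possibly randomized. Conditioning on the observation shows that
$$
\mathbb E_j\big[\|\hat\mu-\mu\|^2-\|f_j-\mu\|^2\big]=\mathbb E_j\|\hat\mu-m_j\|^2-\mathbb E_j\|f_j-m_j\|^2 .
$$
Since $\|\hat\mu-m_0\|^2+\|\hat\mu-m_1\|^2\ge\frac12\|m_0-m_1\|^2$, it follows that
$$
\frac12\sum_{j=0}^1\mathbb E_j\big[\|\hat\mu-\mu\|^2-\|f_j-\mu\|^2\big]\ge\frac\Gamma4-\frac12\sum_{j=0}^1\mathbb E_j\|f_j-m_j\|^2 .\tag{8}
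$$
We call the left side the *Bayes regret*. It is at most $\sup_\mu\{R(\hat\mu,\mu)-\min_jR(f_j,\mu)\}$.

### C.1 Theorem 2(ii) and Corollary 1

We use two kinds of block.

- A *scalar block* has $\pi_j=\delta_j$ on $\mathbb R$ and $f_j\equiv j$ for $j=0,1$. Constant maps are proximal. By (8), the Bayes regret is at least $c$.
- A *matrix block* is given by Proposition 3 with $\kappa=1$. By (8), the Bayes regret is at least $c_0d^{1/4}/8$, after enlarging $d_0$ if necessary.

Let $\ell=\lfloor\log_2M\rfloor$ and take $\ell$ blocks of one kind. For $J\in\{0,1\}^\ell$, let $f_J$ apply $f_{J_i}$ to block $i$. Each $f_J$ is proximal, and we repeat candidates to reach $M$ in total.

Draw $J$ uniformly, and draw the mean of block $i$ from $\pi_{J_i}$, independently over $i$. The other blocks act as independent randomization for block $i$, so (8) applies to each block and the regrets add up. Scalar blocks therefore give price at least $c\ell$. Matrix blocks give
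$$
\operatorname{Price}\ge\frac{c_0}{8}\,\ell\,d^{1/4},\qquad\|f_J\|^2\le C_0\ell\,d^{1/4},\qquad\|\nabla f_J\|_F^2\le4C_0^2\ell\,d^{1/2},
$$
in dimension at most $\ell d^2$.

*Theorem 2(ii).* Put $d=\lfloor(s/(16C_0^2\ell))^2\rfloor$. If $d\ge d_0$, matrix blocks satisfy Assumption 2, and $\ell d^{1/4}\asymp\sqrt{s\ell}\asymp\ell+\sqrt{s\ell}$. If $d<d_0$, then $s\le C\ell$ and scalar blocks suffice.

*Corollary 1.* We use matrix blocks when the value of $d$ below is at least $d_0$.

- For (a), take $d=\lfloor\sqrt{n/\ell}\rfloor$, and set the mean and the candidates to zero on unused coordinates.
- For (b), take $d=\lfloor(v/(C_0\ell))^4\rfloor$. The variance is at most $\sup\|f_J\|^2\le v$.
- For (c), take $d=\lfloor(c_0/(32\varepsilon))^{4/3}\rfloor$. The loss of $f_J$ is at most $2\ell d$, so the factor $1+\varepsilon$ costs at most $2\varepsilon\ell d\le c_0\ell d^{1/4}/16$.

In each case, if $d<d_0$ the claimed bound is $O(\ell)$. Scalar blocks then suffice, since they have dimension $\ell$, zero variance and zero oracle risk. $\square$

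### C.2 Theorem 3

Use one matrix block with $d=\lfloor\sqrt n\rfloor$ and one extra coordinate. The remaining rows of the design, and the corresponding entries of the mean, are zero.

*Step 1: both candidates lie near one regularization path.* Let $g=g_0+z_0\operatorname{tr}$, $\lambda_0=1$, $\lambda_1=z_1/z_0$ and $P_j=\operatorname{prox}_{\lambda_jg}$. Then $P_0=f_0$ and $0<\lambda_1-1\le a\,d^{-1/2}$.

Put $A=Y-z_1I$. The optimality condition $A-P_1\in\lambda_1\partial g_0(P_1)$ is equivalent to
$$
P_1=F\big(A/\lambda_1+(1-1/\lambda_1)P_1\big).
$$
In particular $\|P_1\|\le\rho$. On $\mathcal T$ we have $A\preceq-(1+a)I$, so $A/\lambda_1\preceq-I$. By (6) and Lemma 3, $F(A/\lambda_1)=\lambda_1f_1(Y)$. Hence
$$
\|P_1-f_1\|\le2(\lambda_1-1)\rho\le1\qquad\text{on }\mathcal T .
$$

*Step 2: discretization.* Let $\mathcal T'=\mathcal T\cap\{\|Y\|\le2d\}$, whose complement has negligible probability. The pairs $(P_j(Y),g(P_j(Y)))$ with $Y\in\mathcal T'$ and $j\in\{0,1\}$ form a bounded set. Indeed, $g$ has an affine minorant, and optimality bounds $g(P_j(Y))$ from above.

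A fine enough net of this set gives points $w_1,\dots,w_p$ with the following property. For each such $Y$ and $j$, some $w_i$ minimizes $\frac12\|Y-w\|^2+\lambda_jg(w)$ to within $1/2$.

Fix $Y\in\mathcal T'$ and $j$. Let $\theta$ minimize
$$
\tfrac12\Big\|Y-\sum_i\theta_iw_i\Big\|^2+\lambda_j\sum_i\theta_ig(w_i)
$$
over the simplex, and put $\bar w=\sum_i\theta_iw_i$. By convexity of $g$, the point $\bar w$ also minimizes the original objective to within $1/2$. Strong convexity gives $\|\bar w-P_j(Y)\|\le1$.

By optimality, $\theta$ is supported on the indices that attain
$$
q=\max_i\big\{\langle Y-\bar w,w_i\rangle-\lambda_jg(w_i)\big\}.
$$
All terms in this maximum are bounded uniformly over $\mathcal T'$.

*Step 3: the design.* For small $\eta>0$, let $X$ have columns
$$
X_i=\frac{(\eta w_i,\,1)}{1+\eta g(w_i)}\in\mathbb S_d\times\mathbb R .
$$
Put $\beta_i=\theta_i(1+\eta g(w_i))/\eta\ge0$ and $e=(Y-\bar w,\ \lambda_j-\eta q)$. Then $X\beta=(\bar w,1/\eta)$.

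Choose $\eta$ small enough, uniformly in $Y\in\mathcal T'$ and $j$, that $\eta|q|\le1$ and
$$
0\le\langle X_i,e\rangle=\frac{\lambda_j+\eta\big(\langle Y-\bar w,w_i\rangle-q\big)}{1+\eta g(w_i)}\le\lambda_j .
$$
The upper bound is an equality whenever $\beta_i>0$. These are the Lasso optimality conditions for the response $X\beta+e$, so
$$
L_{\lambda_j}\big(Y,\ 1/\eta+\lambda_j-\eta q\big)=(\bar w,\,1/\eta).
$$

Give the extra coordinate the mean $1/\eta$ under both priors, and let $\xi_0$ be its noise. The posterior means become $(m_j,1/\eta)$, and $\Gamma$ is unchanged. The Lasso fit is 1-Lipschitz, so for $Y\in\mathcal T'$,
$$
\big\|L_{\lambda_j}(Y,1/\eta+\xi_0)-(f_j(Y),1/\eta)\big\|\le|\xi_0|+5 .
$$
For any other $Y$, comparison with a fixed point of $\mathcal T'$ bounds this distance by $|\xi_0|+Cd+\|Y\|$. Hence $\mathbb E_j\|L_{\lambda_j}-(m_j,1/\eta)\|^2\le C$.

By (8), the price is at least $c_0d^{1/4}/4-C\ge cn^{1/8}$. $\square$

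### C.3 Theorem 4

Apply Proposition 3 with $\kappa=d^{3/14}$ and put $K=\kappa^2$. Then $K^2G=d$ and $KG=d^{4/7}$. Define
$$
\tilde f_j=\frac{K+1}2f_j-\frac{K-1}2f_{1-j},\qquad j=0,1 .
$$
By property (a), each $\tilde f_j$ is 1-Lipschitz and $\|\tilde f_j\|^2\le C_0d$. Both risks are therefore at most $C_1d$ on $\{\|\mu\|^2\le d/2\}$, where $C_1=2C_0+1$. Take $d=\lfloor r/C_1\rfloor$.

Expanding the squares gives
$$
\mathbb E_j\big[\|\tilde f_{1-j}-\mu\|^2-\|\tilde f_j-\mu\|^2\ \big|\ Y\big]=K\|f_0-f_1\|^2+2K\langle m_j-f_j,\ f_j-f_{1-j}\rangle .
$$
By (a) and (b), the last term has expected absolute value $o(1)$. Given $Y$, the probabilities that a selector returns $0$ and $1$ add up to one. Its Bayes regret is therefore at least
$$
\frac K2\int\min(p_0,p_1)\|f_0-f_1\|^2-o(1)\ \ge\ \frac K2\Big(\frac\Gamma2-4d^{-10}\Big)-o(1)\ \ge\ c\,d^{4/7}.\qquad\square
$$

## References

1. J. Baik, G. Ben Arous and S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33, 2005.
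2. J. Baik and J. O. Lee. Fluctuations of the free energy of the spherical Sherrington–Kirkpatrick model. *J. Stat. Phys.* 165, 2016.
3. Y. Baraud, C. Giraud and S. Huet. Estimator selection in the Gaussian setting. *Ann. Inst. H. Poincaré Probab. Statist.* 50, 2014.
4. P. C. Bellec. Optimal bounds for aggregation of affine estimators. *Ann. Statist.* 46, 2018.
5. P. C. Bellec and D. Yang. The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. *ICML*, 2020.
6. P. C. Bellec and C.-H. Zhang. Second order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* 49, 2021.
7. R. Bhatia. *Matrix Analysis*. Springer, 1997.
8. D. Dai, P. Rigollet, L. Xia and T. Zhang. Aggregation of affine estimators. *Electron. J. Stat.* 8, 2014.
9. D. Dai, P. Rigollet and T. Zhang. Deviation optimal learning using greedy Q-aggregation. *Ann. Statist.* 40, 2012.
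10. A. S. Dalalyan and J. Salmon. Sharp oracle inequalities for aggregation of affine estimators. *Ann. Statist.* 40, 2012.
11. L. Erdős, H.-T. Yau and J. Yin. Rigidity of eigenvalues of generalized Wigner matrices. *Adv. Math.* 229, 2012.
12. K. Johansson. On fluctuations of eigenvalues of random Hermitian matrices. *Duke Math. J.* 91, 1998.
13. A. Kneip. Ordered linear smoothers. *Ann. Statist.* 22, 1994.
14. B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28, 2000.
15. G. Leung and A. R. Barron. Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory* 52, 2006.
16. S. Liu, S. Panigrahi and J. A. Soloff. Cross-validation with antithetic Gaussian randomization. *J. R. Stat. Soc. Ser. B*, 2026.
17. J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France* 93, 1965.
18. A. Nemirovski. Topics in non-parametric statistics. In *Lectures on Probability Theory and Statistics (Saint-Flour 1998)*. Springer, 2000.
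19. N. L. Oliveira, J. Lei and R. J. Tibshirani. Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. *Electron. J. Stat.* 18, 2024.
20. A. Onatski, M. J. Moreira and M. Hallin. Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* 41, 2013.
21. R. Ramer. On nonlinear transformations of Gaussian measures. *J. Funct. Anal.* 15, 1974.
22. P. Rigollet. Kullback–Leibler aggregation and misspecified generalized linear models. *Ann. Statist.* 40, 2012.
23. R. J. Tibshirani and J. Taylor. Degrees of freedom in lasso problems. *Ann. Statist.* 40, 2012.
24. A. B. Tsybakov. Optimal rates of aggregation. *COLT*, 2003.
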